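# Exact Algorithms for Irrelevance-Based Partial MAPs with Nearly Tight Time Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a belief network with $n$ unobserved nodes of at most $d$ values each, and with in-degree at most $k$. We list all subsumption-maximal independence-based explanations, in order of probability, in time $O^*((d+1-1/k)^n)$. For $\delta$-independence we do the same, with exact probabilities, in time $O^*((d+1-1/(k+1))^n)$. For fixed $d$, the saving of about $1/k$ in the base is optimal for listing, up to a factor $O(\log k)$. Best-first search may save only $2^{-\Omega(k)}$. For $0<\delta<1$, a saving much larger than $(\log k)/k$ in finding even one MAP would give an exponential speedup for CNF satisfiability with unbounded clause width.

## 1 INTRODUCTION

An explanation of observed facts should mention the causes that matter and omit the rest. The most probable complete assignment to a belief network [Pearl, 1988] omits nothing. For this reason, [Shimony, 1991] studies *independence-based* (IB) assignments, which may leave a node unassigned when it cannot affect its assigned children. The more liberal $\delta$-IB assignments also omit nodes whose effect is small.

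The main theorem of that paper (its theorem 7) says that a best-first search halts with a most probable, properly evidentially supported IB assignment. It gives no time bound. The answer need not be maximal with respect to subsumption when the network has zero probabilities. Also, the theorem covers only $\delta=0$. For $\delta>0$ the search produces candidates, whose probabilities must then be found by general inference.

We remove all three limitations. For every $\delta$, we list exactly the maximal assignments, with their exact probabilities and in decreasing order, within the times given in the abstract (theorems 5 and 7). The algorithms are deterministic and do not require positivity. We then show that the bounds are exponentially better than the worst case of best-first search, and nearly tight (theorems 8, 9 and 10).

### 1.1 ASSIGNMENTS AND EXPLANATIONS

The network is given by tables of rational numbers, and $\delta\in[0,1]$ is rational. The evidence $\mathcal E$ is an assignment of positive probability to a set of nodes $E$. The remaining nodes form a set $U$ of size $n$, and each has at most $d$ values. Every node $v$ has a set $\uparrow(v)$ of at most $k$ parents. We take $d,k\ge2$. The number of evidence nodes is unrestricted. The notation $O^*$ hides a polynomial in the input length; in theorems 4, 5 and 7 its degree is independent of $d$, $k$ and $\delta$.

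Assignments are sets of (node, value) pairs. We write $A-R$ for $A$ with the nodes of $R$ unassigned.

**Definition 1** *The $\delta$-condition holds at a node $v$ assigned by $A$ iff*
$$\min_y P(A(v)\mid y)\ \ge\ (1-\delta)\max_y P(A(v)\mid y),$$
*where $y$ ranges over the complete assignments to $\uparrow(v)$ that agree with $A$. The assignment $A$ is* valid *iff it contains $\mathcal E$ and the $\delta$-condition holds at all its nodes. An* explanation *is a valid assignment with no valid proper subset.*

In a positive network, the valid assignments are exactly Shimony's $\delta$-IB assignments containing $\mathcal E$, because a node is independent of its other ancestors given its parents. When there are zeros, we read the conditional probabilities from the tables. Explanations are the valid assignments that are maximal with respect to subsumption. A $\delta$-IB MAP is a most probable valid assignment whose nodes are all evidence nodes or ancestors of such nodes. For $\delta=0$ it is called an IB-MAP. Since valid assignments contain $\mathcal E$, prior and posterior probability rank them alike.

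The $\delta$-condition at $v$ depends only on $v$ and its parents. It is also *monotone*: if it holds in $A$, it holds in every $B\supseteq A$.

### 1.2 EARLIER ALGORITHMS

Later work on IB assignments uses best-first search, integer programming and sampling ([Shimony, 1993], [Santos and Shimony, 1994], [Santos et al., 1996]). We know of no worst-case bound there below the $(d+1)^n$ of exhaustive search. For $\delta=0$ one can treat "unassigned" as an extra value and eliminate variables. That is fast for small treewidth, but evidence nodes can force treewidth $n-1$ even when $k=2$.

The closest method to our listing algorithm is the monotone local search of [Fomin et al., 2019], which lists the minimal hitting sets of a family of $k$-sets in time $(2-1/k)^{n+o(n)}$. Section 2 adapts it to partial assignments, with only polynomial overhead. It does not compute probabilities for $\delta>0$, where each candidate has its own exponential sum. Section 3 supplies the argument for that.

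Subexponential algorithms for satisfiability with bounded clause width were announced in 2026 ([OpenAI, 2026], [Anthropic, 2026], [Ring CSPs, 2026]). We therefore base no lower bound on the exponential time hypothesis or its strong form. Section 4.3 shows what these algorithms give for $\delta=0$. Nothing else in the paper depends on them.

## 2 IB-MAP ALGORITHM

Best-first search grows every assignment from the evidence. We start instead from many large *seeds*, and allow each only a limited number of repair steps. We first prove the properties that make this work, and then define the algorithm. The listing procedure applies to every $\delta$. Throughout, $\lambda=d+1-1/k$.

### 2.1 CRITICAL NODES

In section 3 we will need to waive the $\delta$-condition on a set of nodes, so we allow for that now.

**Definition 2** *Let $Z\subseteq U$. An assignment $B$ is $Z$-valid iff it contains $\mathcal E$, assigns all of $Z$, and obeys the $\delta$-condition at each of its nodes outside $Z$. A node $u\in U-Z$ assigned by such a $B$ is $Z$-critical iff $B-\{u\}$ is not $Z$-valid. When $Z=\emptyset$ we just say* critical.

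**Theorem 1** *Let $B$ be $Z$-valid, and let $R$ be a nonempty set of its $Z$-critical nodes. Then $B-R$ is not $Z$-valid. Every node outside $Z$ at which the $\delta$-condition fails in $B-R$ has a parent in $R$.*

Proof: Since the network is acyclic, some $u\in R$ has no child in $R$. In $B-\{u\}$ the condition fails at some assigned $v\notin Z$, which must be a child of $u$. Thus $v\notin R$, and by monotonicity the condition also fails at $v$ in $B-R$. For the second claim, an assigned node with no parent in $R$ has the same condition in $B-R$ as in $B$. Q.E.D.

Hence a valid assignment is an explanation iff all its unobserved nodes are critical, which can be tested in polynomial time. A critical node has an assigned child, so every node of an explanation reaches $E$ through assigned nodes. That is, explanations are properly evidentially supported. Finally, every valid assignment contains an explanation, which is at least as probable. A most probable explanation is therefore a $\delta$-IB MAP.

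The next inequality is in the spirit of the coding lemma of [Paturi et al., 1997].

**Theorem 2** *Let $Z\subseteq U$, $\kappa\ge k$ and $0\le q<1$. Put $r=(1-q)/d$ and $p=r+q/(\kappa d)$. Define the* weight *of a $Z$-valid assignment as the product, over $u\in U$, of*

- *$1/d$ if $u\in Z$,*
- *$q$ if $u$ is unassigned,*
- *$p$ if $u$ is $Z$-critical,*
- *$r$ otherwise.*

*Then the weights of all $Z$-valid assignments sum to at most 1.*

Proof: Consider the following experiment, which aborts with any probability left unspecified. Start with $\mathcal E$. Independently, give each node of $Z$ each of its values with probability $1/d$. Leave each node of $U-Z$ unassigned with probability $q$, and give it each of its values with probability $r$.

While the assignment is not $Z$-valid, take the first node outside $Z$ at which the condition fails. Add one pair consisting of an unassigned parent of that node and a value, choosing each such pair with probability $1/(\kappa d)$. There are at most $kd$ pairs. Output the first $Z$-valid assignment reached.

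Let $B$ be $Z$-valid, and let $R$ be any set of its $Z$-critical nodes. By theorem 1 and induction on $|R|$, a run that starts at $B-R$ outputs $B$ with probability at least $(\kappa d)^{-|R|}$. Multiply by the probability of starting at $B-R$, and sum over $R$. Each $Z$-critical node contributes a factor $r+q/(\kappa d)=p$. So $B$ is output with probability at least its weight. Different outputs are disjoint events. Q.E.D.

**Theorem 3** *There are at most $\lambda^n$ explanations.*

Proof: Take $Z=\emptyset$, $\kappa=k$ and $q=1/\lambda$. Then $p=(\lambda-1+1/k)/(\lambda d)=1/\lambda$, so every explanation has weight $\lambda^{-n}$. Q.E.D.

### 2.2 FORMAL DEFINITION OF THE ALGORITHM

**Definition 3** *A* seed *is a pair $(X,j)$, where $X\subseteq U$ and $j\ge0$ is an integer. Its* cost *is $d^{|X|}(kd)^j$. It* covers *a set $S$ iff $X\subseteq S$ and $|S-X|\le j$.*

Covering families with costs also appear in [Esmer et al., 2023]. We build ours by the greedy method of [Chvátal, 1979].

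**Theorem 4** *A list of seeds that covers every subset of $U$, and has total cost $O(n^6\lambda^n)$, can be built in time $O^*(\lambda^n)$.*

Proof: First consider a ground set of $n'$ nodes. Give each seed $(X,j)$ with $j\le n'$ the fractional multiplicity $((\lambda-1)/d)^{|X|}(kd)^{-j}$. Each $S$ is then covered with total multiplicity at least
$$\sum_{X\subseteq S}\Big(\frac{\lambda-1}{d}\Big)^{|X|}\Big(\frac1{kd}\Big)^{|S-X|}=\Big(\frac{\lambda-1+1/k}{d}\Big)^{|S|}=1 .$$
The total cost, counted with multiplicity, is $C=(n'+1)\lambda^{n'}$. By averaging, whenever $i$ sets remain uncovered, some seed costs at most $C/i$ per newly covered set. Repeatedly choosing the seed with the best such ratio gives a cover of cost at most
$$C\sum_{i=1}^{2^{n'}}\frac1i\le (n'+1)^2\lambda^{n'}.$$
A direct implementation takes time $O^*(8^{n'})$.

Now split $U$ into three nearly equal parts and cover each, in total time $O^*(2^n)$. Combine one seed from each part in every possible way, uniting the sets and adding the integers. The resulting seeds cover all subsets of $U$, and the costs multiply. Q.E.D.

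The algorithm is as follows:

1. Build the seeds of theorem 4.
2. For each seed $(X,j)$ and each complete assignment $x$ to $X$, call Extend$(\mathcal E\cup x,j)$.
3. Remove duplicates from the recorded assignments, compute their probabilities, and sort them.

Extend$(A,j)$ first tests whether $A$ is valid. If so, it records $A$ provided that $A$ is an explanation, and returns. Otherwise, if $j>0$, it takes the first node at which the condition fails. It calls Extend$(A\cup\{(u,a)\},j-1)$ for each unassigned parent $u$ of that node and each value $a$ of $u$.

**Theorem 5** *For every $\delta$, steps 1 and 2 record exactly the explanations, in time $O^*((d+1-1/k)^n)$. For $\delta=0$ the whole algorithm runs within this time, and its first output is a properly evidentially supported, subsumption-maximal IB-MAP.*

Proof: Let $B$ be an explanation with unobserved nodes $S$, and let $(X,j)$ cover $S$. One initial call is on $B-R$, where $R=S-X$ and $|R|\le j$. If $R\ne\emptyset$, theorem 1 shows that this assignment is invalid, and that some recursive call restores a node of $R$ to its value in $B$. By induction, $B$ is reached and recorded.

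A seed causes at most twice its cost in calls, so theorem 4 gives the time bound.

For $\delta=0$, the table entry of each assigned node is constant over the completions of $B$. Summing out the unassigned nodes, children first, shows that $P(B)$ is the product of these entries (this is theorem 2 of [Shimony, 1991]). Thus step 3 takes polynomial time per recorded assignment. The last claim follows from the remarks after theorem 1. Q.E.D.

## 3 δ-IB MAP ALGORITHM

For $\delta>0$ the product formula fails. We use instead the identity
$$P(B)=\sum_a P(B\cup\{(u,a)\}),\tag{1}$$
where $u$ is unassigned in $B$, and we store intermediate results so that explanations can share them. This is a trimmed form of Yates's algorithm, as in [Björklund et al., 2008].

The difficulty is that intermediate assignments need not be valid, and might far outnumber the explanations. We choose the order of summation separately for each explanation, so that every intermediate assignment has large weight in the sense of theorem 2.

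Put $\beta=k/(k+1)$ and $\mu=d+\beta=d+1-1/(k+1)$. Number the nodes of $U$ as $u_1,\dots,u_n$. For $0\le i\le n$, *rotation $i$* is the order $u_{i+1},\dots,u_n,u_1,\dots,u_i$.

**Theorem 6** *Let $A$ be an explanation that leaves $f\ge1$ nodes unassigned. Define weights as in theorem 2, with*
$$\kappa=k+1,\qquad q=\min\Big(\frac1\mu,\ \frac f{\beta n}\Big).$$
*In polynomial time one can find a rotation with the following property. For every prefix $Z$ of the rotation, every assignment obtained from $A$ by giving values to the unassigned nodes of $Z$ is $Z$-valid and has weight at least $\mu^{-n}$.*

Proof: Let $s=n-f$. With these parameters $p=(1-\beta q)/d$. Put $\rho=r/p=(1-q)/(1-\beta q)\le1$.

For each unobserved node $u$ of $A$, choose a child $v(u)$ at which the condition fails in $A-\{u\}$. Let $W(u)$ consist of the unobserved members of $\{v(u)\}\cup\uparrow(v(u))$ other than $u$. Let $\ell(z)$ count the sets $W(u)$ that contain $z$. Since $|W(u)|\le k$, we have $\sum_z\ell(z)\le ks$.

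Set $\omega(u)=p$ if $A$ assigns $u$, and $\omega(u)=q$ otherwise. For $Z\subseteq U$ define
$$F(Z)=\prod_{u\in U-Z}\omega(u)\ \prod_{z\in Z}\frac{\rho^{\ell(z)}}d .$$

*The weight is at least $F(Z)$.* Let $B$ be obtained from $A$ by filling in $Z$. By monotonicity, $B$ is $Z$-valid. Suppose that $u\in U-Z$ is assigned and that $W(u)$ misses $Z$. Then $v(u)\notin Z$, and $B-\{u\}$ coincides with $A-\{u\}$ on $v(u)$ and its parents. So $u$ is $Z$-critical in $B$. Hence at most $\sum_{z\in Z}\ell(z)$ nodes contribute $r=p\rho$ in place of $p$, and $B$ has weight at least $F(Z)$.

*$F(\emptyset)\ge\mu^{-n}$.* We have $F(\emptyset)=q^fp^s$. If $q=1/\mu$, then $p=1/\mu$ as well. Otherwise $q=f/(\beta n)$ and $p=s/(dn)>0$. The inequality of weighted arithmetic and geometric means then gives
$$(1/q)^{f/n}(1/p)^{s/n}\le \frac f{nq}+\frac s{np}=\beta+d=\mu .$$

*$F(U)\ge\mu^{-n}$.* Put $t=\beta q/(1-\beta q)$, so that $\rho=1-t/k$. From $q\le1/\mu$ we get $t\le\beta/d\le1/2$. From $\beta q\le f/n$ we get $s(1+t)\le n$. As $k\ge2$, the power series of the logarithm gives
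$$-k\ln\rho\ \le\ t+\frac{t^2}{2(k-t)}\ \le\ t+\frac{t^2}3\ \le\ t+\frac{t^2}2-\frac{t^3}6\ \le\ (1+t)\ln(1+t).$$
Thus $-ks\ln\rho\le n\ln(1+t)\le n\ln(\mu/d)$, and $F(U)\ge\rho^{ks}d^{-n}\ge\mu^{-n}$.

*Choice of rotation.* We use the argument of the cycle lemma [Dvoretzky and Motzkin, 1947]. The ratio $F(Z)/F(\emptyset)$ is a product of one positive factor for each member of $Z$. Let $G_j$ be its value on $\{u_1,\dots,u_j\}$, for $0\le j\le n$, and choose $i$ minimizing $G_i$. These are rational numbers of polynomial length.

On a prefix of rotation $i$, the ratio is either $G_j/G_i\ge1$ with $j\ge i$, or $G_nG_j/G_i\ge G_n$ with $j\le i$. In both cases $F(Z)\ge\min(F(\emptyset),F(U))\ge\mu^{-n}$. Q.E.D.

We can now prove our main result.

**Theorem 7** *For every belief network and every $\delta\in[0,1]$, all explanations can be listed with their exact probabilities, in decreasing order of probability, in deterministic time*
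$$O^*\Big(\big(d+1-\tfrac1{k+1}\big)^n\Big).$$
*The first one is a properly evidentially supported, subsumption-maximal $\delta$-IB MAP.*

Proof: List the explanations by theorem 5, noting that $\lambda\le\mu$. Complete assignments are evaluated as products of table entries. For every other explanation, find its rotation $i$ by theorem 6. Apply (1) recursively, always to the first unassigned node in that rotation. Store each result under the key $(i,B)$, and never expand a key twice.

Every $B$ that is reached arises from an explanation by filling in a prefix $Z$ of that explanation's rotation. Fix $i$, $Z$ and the number $f$ of unassigned nodes of the explanation. This fixes the weights, so by theorems 2 and 6 there are at most $\mu^n$ such assignments $B$. In all, at most $(n+1)^3\mu^n$ keys are expanded.

Each key requires at most $d$ lookups and additions, or one product of table entries. The product of the denominators of all table entries is a common denominator for the results, so they have polynomial length. Sorting completes the algorithm. If posterior probabilities are wanted, $P(\mathcal E)$ is a sum of at most $d^n\le\mu^n$ products. Q.E.D.

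## 4 LOWER BOUNDS

In this section $d$ is fixed, implied constants may depend on it, and $\delta<1$.

The networks we construct are positive, and their unobserved nodes are uniformly distributed roots. A *test* is a predicate of some roots. We represent it by a binary child, observed to be true, whose probability of being true is $1/2$ if the predicate holds and $\eta>0$ otherwise. There are two kinds:

- A *hard* test has $\eta<(1-\delta)/2$. Its $\delta$-condition holds iff the predicate is constant over all completions.
- A *soft* test has $\eta=(1-\delta)/2$. Its $\delta$-condition always holds.

### 4.1 LISTING AND BEST-FIRST SEARCH

A *block* consists of $g=(d+1)m$ roots with values $1,\dots,d$. It has a hard *size test*, which says that every value occurs at least $m$ times. An assignment to a block is *balanced* iff it gives each value to exactly $m$ nodes, leaving $m$ unassigned. All completions of an assignment pass the size test iff the assignment contains a balanced one. For $d=2$ this is the function of [Chandra and Markowsky, 1978], and the next construction is the one that [Talebanfard, 2014] uses for prime implicants.

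**Theorem 8** *For $k\ge d+1$ and infinitely many $n$, some network of in-degree at most $k$ has at least $(d+1-O((\log k)/k))^n$ explanations.*

Proof: Take $n/g$ blocks with $m=\lfloor k/(d+1)\rfloor$. An assignment that is balanced on every block is valid. Removing any of its roots makes a size test nonconstant, so it is an explanation. The number of choices per block is $g!/(m!)^{d+1}$. This is the largest of at most $(g+1)^d$ multinomial coefficients that sum to $(d+1)^g$, so it is at least $(d+1)^g/(g+1)^d$. Q.E.D.

**Theorem 9** *For large fixed $k$ and infinitely many $n$, the IB-MAP algorithm of [Shimony, 1991] expands $\Omega_k((d+1-2^{-\Omega(k)})^n)$ distinct states on some network with in-degree $k$ and $n+1$ unobserved nodes. For a suitable node ordering, this holds even if it expands only the minimal active fringe node (the first node at which the condition fails).*

Proof: Take $d$-valued roots $x_1,\dots,x_n$. For each value $a$ and each window of $k$ consecutive roots, add the test "$a$ occurs in the window", with $\eta=1/4$. Order these tests by value, and then from left to right. After them put one more evidence node, whose only parent is a new root $x_0$. Let the probability of its observed value vary with $x_0$ and always be below $\theta=d^{-n}4^{-dn}$.

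The algorithm's evaluation function is the product of the table entries at the assigned nodes whose condition holds. It is at least $\theta$ on states that omit $x_0$, and below $\theta$ on terminal states. So every reachable state that omits $x_0$ is expanded.

Let $A$ be a partial assignment to $x_1,\dots,x_n$ in which every window contains every value. Starting from the evidence, repeatedly expand the first failing window test. If that test is for value $a$, choose the maximal hypercube that assigns the leftmost $a$ of $A$ in the window. After position $j$ is chosen, the next failing window for $a$, if any, starts at $j+1$. So the resulting state is contained in $A$ and coincides with it on the first $n-k+1$ positions.

Let $k'=\lfloor k/2\rfloor$ divide $n$, and cut the roots into segments of length $k'$. Every window contains a segment, so any $A$ with every value in every segment qualifies. The number of distinct states is therefore at least
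$$(d+1)^{n-k}\Big(1-d\big(\tfrac d{d+1}\big)^{k'}\Big)^{n/k'} .$$
Q.E.D.

### 4.2 FINDING A SINGLE MAP

Theorem 8 does not apply to algorithms that return only one assignment. For these we give a reduction. For an integer $c\ge1$, a *$c$-formula* is a CNF formula with $\nu$ variables and at most $\nu^c$ clauses, of any width.

**Theorem 10** *Fix $d$, $c$ and $\delta$.*

*(a) Let $0<\delta<1$, and let $k$ be sufficiently large. Suppose that a $\delta$-IB MAP can be found in time $O^*((d+1)^{\alpha n})$ in networks of in-degree at most $k$. Then satisfiability of $c$-formulas can be decided in time*
$$2^{\alpha(1+C(\log k)/k)\nu+o(\nu)},$$
*where $C$ depends only on $d$.*

*(b) Let $0\le\delta<1$. Suppose that a $\delta$-IB MAP can be found in time $O^*((d+1)^{\alpha n})$ with no restriction on in-degree. Then satisfiability of $c$-formulas can be decided in time $O(2^{\alpha'\nu})$ for every $\alpha'>\alpha$.*

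By part (a), a base of $d+1-C'(\log k)/k$, for a suitable $C'$ depending on $d$, would give a $(2-\varepsilon)^\nu$ algorithm for $c$-formulas. We know of no such algorithm for $c\ge2$. Hardness of satisfiability with unbounded width is among the alternative hypotheses discussed in [MIT Hardness Group, 2026].

Balanced blocks were used in [Komarath and Saurabh, 2020] for a $3^n$ lower bound on hazard detection. Their gates operate on the third value directly. Our tests see only completions, so we need a different way to read a block. We combine a write-once memory code ([Rivest and Shamir, 1982], [Heegard, 1985]) with a geometric batch code ([Ishai et al., 2004], [Polyanskii and Vorobyev, 2019]). The use of a few inner variables to select a clause follows [Calabro et al., 2013].

Proof: We may assume that $\nu$ is large. Steps 1 to 3 are common to both parts.

*Step 1: narrowing the clauses.* We use the branching of [Schuler, 2005]. Remove tautological clauses and repeated literals, and let $w=\lceil\nu^{1/4}\rceil$. While some clause has more than $w$ literals, branch: either keep only its first $w$ literals, or make those literals false and simplify.

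A branch has at most $\nu^c$ steps of the first kind and $\nu/w$ of the second. So there are $2^{o(\nu)}$ resulting formulas, and the original is satisfiable iff one of them is. We treat each separately, discarding any with an empty clause.

*Step 2: storing bits in a block.* Let $m$ be a large constant and $g=(d+1)m$. For $1\le a\le d$ put
$$K_a=\binom{(d+2-a)m}{m},\qquad b_a=\Big\lfloor\log_2\frac{K_a}{2g}\Big\rfloor .$$
There is a map $h_a$ from the $m$-subsets of a block to $\{0,1\}^{b_a}$ that takes every value on the $m$-subsets of each set of size $(d+2-a)m$. Indeed, a random map misses a given value on a given set with probability $(1-2^{-b_a})^{K_a}\le e^{-2g}$, and there are at most $4^g$ such pairs. Since $g$ is constant, we can find $h_a$ by exhaustive search.

A balanced assignment that gives value $a$ to the set $T_a$ *stores* the word $h_1(T_1)\cdots h_d(T_d)$. We say that the bits of $h_a(T_a)$ have *type* $a$. Choosing $T_1,\dots,T_d$ in turn, each among the remaining nodes, shows that every word can be stored. Since $\prod_aK_a=g!/(m!)^{d+1}$, the word length is
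$$b=\sum_a b_a\ \ge\ g\log_2(d+1)-O(\log g).\tag{2}$$

*Step 3: reading only one bit from each block.* Let $\pi$ be the least prime with $b\pi^3\ge\nu$. By the prime number theorem, $b\pi^3=(1+o(1))\nu$. Take one block for each point of $\mathbb F_\pi^3$, and give each variable its own pair of a block and a bit position.

Consider the lines with directions $(1,j,j^2)$, $0\le j\le2w$. As $\pi>2w$, any three of these directions are linearly independent. For each line and each bit position, prescribe the parity of that position along the line. We try all prescriptions, of which there are $2^{b(2w+1)\pi^2}=2^{o(\nu)}$. Each prescribed parity is a *line constraint*.

Now fix a clause. For each literal in turn, whose variable lies at a point $x$, choose a line $\Lambda$ through $x$ so that the sets $\Lambda-\{x\}$ are pairwise disjoint. This is possible because an earlier line $\Lambda'$ excludes at most two directions. If $x\in\Lambda'$, it excludes only its own direction. Otherwise, all excluded lines lie in the plane spanned by $x$ and $\Lambda'$.

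Replace the literal's variable by the prescribed parity on $\Lambda$ plus the parity of the same bit position over $\Lambda-\{x\}$. Doing this for all literals gives a *clause constraint*. When the line constraints hold, it is equivalent to the clause.

Call an assignment *balanced* if it is balanced on every block and assigns no other root. The formula is satisfiable iff, for some prescription, some balanced assignment satisfies all constraints. Each constraint reads one bit from each of at most $w\pi$ *distinct* blocks. It can be checked by reading these bits in sequence with two bits of state: a running parity, and a flag recording whether a true literal has been seen.

It remains to build a network in which every MAP is a balanced assignment satisfying all constraints, whenever one exists. Below, $e$ denotes the number of evidence nodes, and $s_0=dm\pi^3$ is the number of roots in a balanced assignment. All hard tests have $\eta=(1-\delta)(2d)^{-n}/4$. If a hard test fails on every completion of $A$, then
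$$P(A)\le 2^{-e}\cdot2\eta<2^{-e}(2d)^{-n}.\tag{3}$$

*Step 4: part (a).* There are at most $\nu^{c+1}$ constraints. Give them distinct labels of $2(c+1)$ digits in base $\lceil\sqrt\nu\rceil$. Add a *selector*, which represents each digit by a row of $\lceil\sqrt\nu\rceil-1$ binary roots. Soft tests on adjacent roots require each row to have the form $1\cdots10\cdots0$, and the number of ones is the digit. For rows of this form, a given label is recognized from at most $4(c+1)$ roots.

Also add $w\pi$ pairs of binary *state* roots, shared by all constraints. Suppose that step $i$ of constraint $J$ reads a bit of type $a$ from some block. Add a soft test saying that, if the selector shows $J$, then:

- exactly $m$ nodes of that block have value $a$, forming a set $T$;
- state $i$ follows from state $i-1$ on reading the required bit of $h_a(T)$, where state 0 is a constant;
- if this is the last step, state $i$ is accepting.

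Make $R=O_\delta(n)$ copies of every soft test, with $(1-\delta)^R<2^{-n}$. The network has polynomial size and in-degree at most $g+4c+8$.

Every balanced assignment $A$ is valid. Complete it uniformly at random, and suppose that the selector rows are well formed and show a constraint $J$ with $Q$ steps. The first requirement of a step holds iff none of the block's $m$ unassigned nodes takes value $a$. This has probability $(1-1/d)^m$, independently for the $Q$ distinct blocks. When it holds, the bit read is the one stored by $A$, and exactly one sequence of $Q$ states is correct. Hence
$$\Pr(\text{all soft tests pass})=\gamma_0+\sum_{J\text{ satisfied by }A}\gamma_J ,$$
where $\gamma_0$ accounts for the unused labels and does not depend on $A$. If the selector has $n_0$ roots, then
$$\gamma_J=2^{-n_0}4^{-Q}(1-1/d)^{mQ}\ge2^{-n}.$$
A completion that fails some soft test has its probability multiplied by at most $(1-\delta)^R$. So
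$$P(A)=2^{-e}d^{-s_0}\Big(\gamma_0+\sum_{J\text{ satisfied by }A}\gamma_J+\xi_A\Big),\qquad0\le\xi_A<2^{-n}.$$

Suppose that some balanced assignment satisfies all constraints. It is then strictly more probable than any balanced assignment that does not. Its probability is at least $2^{-e}(2d)^{-n}$, so it also beats every assignment covered by (3). Any remaining valid assignment that is not balanced strictly contains a balanced one, and by positivity is less probable than that one. So every MAP is balanced and satisfies all constraints. We can check this property on the assignment returned.

Finally, $n=g\pi^3+o(\nu)=(g/b+o(1))\nu$. Let $g$ be the largest multiple of $d+1$ that is at most $k-4c-8$. For large $k$ we have $g\ge k/2$, and (2) gives the stated time.

*Step 5: part (b).* Use no selector, state roots or soft tests. For a constraint that reads bits of types $a_1,\dots,a_Q$, add the following hard test: one can choose, in the $i$th block read, an $m$-set $T_i$ of nodes with value $a_i$, so that the required bits of the words $h_{a_i}(T_i)$ satisfy the constraint.

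All completions of $A$ pass this test iff such sets can be chosen among the nodes that $A$ assigns. To see necessity, complete the $i$th block without using value $a_i$. This can be done for all $i$ at once, because the blocks are distinct.

Thus a balanced assignment satisfying all constraints is valid and has probability $2^{-e}d^{-s_0}$. Any other valid assignment either falls under (3) or assigns more than $s_0$ roots, and so is less probable.

The in-degree is at most $gw\pi=o(\nu)$, so the tables can be written in time $2^{o(\nu)}$. Taking $g$ to be a large enough constant in (2) proves the claim. Q.E.D.

### 4.3 EXACT INDEPENDENCE WITH BOUNDED IN-DEGREE

Part (a) of theorem 10 uses only a constant number of distinct table entries, but it needs $\delta>0$. The recent satisfiability algorithms explain why. The preprint [Ring CSPs, 2026, Corollary 2] states:

(S) *For every $r\ge2$ and $\varepsilon>0$, the satisfying assignments of an $r$-CNF formula on $\nu$ variables can be counted in time $O_{r,\varepsilon}(2^{\varepsilon\nu})$.*

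**Theorem 11** *Assume (S), and fix $d$, $k$ and $\varepsilon>0$. If the tables contain at most $\sqrt n$ distinct numbers, a subsumption-maximal IB-MAP can be found in time $O^*(d^n2^{\varepsilon n})$. It can also be found in time $O^*(2^{\varepsilon N})$, where $N=n+|E|$.*

Proof: Every valid assignment is the restriction of a complete assignment $x\supseteq\mathcal E$ to a set $E\cup S$. For fixed $x$, validity is a $(k+1)$-CNF condition on the indicator variables of $S$. By the product formula, the probability depends only on $x$ and on how many nodes of $S$ contribute each distinct entry. There are at most $(n+1)^{\sqrt n}$ vectors of such counts.

The counts concern disjoint sets of indicators. Binary counters therefore enforce a given vector with $O(n)$ extra variables and clauses of width three (compare [Kundu et al., 2026]). Try all $x$ and all vectors, finding solutions by (S) and self-reduction. Keep the best, and delete noncritical nodes one at a time until it is an explanation.

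For the second bound, describe $x$ by further variables instead of trying all its values. Each node has $O(1)$ table entries that agree with $\mathcal E$. For each of these, introduce a variable saying that the node is assigned and that $x$ selects this entry, and apply the counters to these variables. There are $O(N)$ variables and $2^{o(N)}$ count vectors. Q.E.D.

## 5 FUTURE WORK

Our bounds on the saving in the base differ by a factor of order $\log k$, which we have not removed. We also do not know whether $1/(k+1)$ can be replaced by $1/k$ in theorem 7, or whether a $\delta$-IB MAP can be found as quickly in polynomial space. For $\delta=0$, it would be useful to extend theorem 11 to arbitrary tables.

All our bounds concern the worst case. Best-first search can be much faster when one explanation dominates, and combining its evaluation function with seeds deserves experiments.

## 6 SUMMARY

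We strengthened the correctness theorem for IB-MAP search to a theorem that covers every $\delta$, guarantees maximality without positivity, and bounds the running time. There are at most $(d+1-1/k)^n$ explanations, and they can be listed within a polynomial factor of that bound. Their exact probabilities cost nothing more when $\delta=0$, and otherwise raise the base only to $d+1-1/(k+1)$.

For listing, the saving in the base is optimal up to a factor $O(\log k)$. For a single MAP with $0<\delta<1$, the same holds unless satisfiability with polynomially many clauses of unbounded width has an exponential speedup.
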